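# Learning Adversarial Markov Decision Processes with Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial Markov decision processes (MDPs) with delayed feedback, the accepted price of delay is $\sqrt D$, where $D$ is the total delay. We show that the price can be much smaller when delays are i.i.d. and independent of the costs. For **every** delay distribution, we determine the minimax expected regret up to logarithmic factors and a polynomial in the horizon, under both full-information and bandit feedback. The characterization also holds with unknown transitions and delayed trajectories, up to an additive term that grows only polylogarithmically with the number of episodes $K$. For geometric or uniform delays, with $S$ states and $A$ actions, the rate under bandit feedback is $\sqrt{SAK}+(SD)^{1/3}$. Under full information the delay term is $D^{1/3}$. Our algorithm does not know the delay distribution.

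## 1 Introduction

A learning system often has to act before it hears the results of its earlier actions. Lancewicki, Rosenberg and Mansour (2022) formalized this for episodic MDPs with adversarial costs: the costs and trajectory of episode $k$ arrive $d^k$ episodes late. They proved regret of order $\sqrt{K+D}$ under full information, together with a $\sqrt D$ lower bound. Later work attained the same delay term under bandit feedback, and it is now regarded as optimal.

That lower bound uses a fixed delay, and the model lets the adversary choose costs and delays together. Many delays, such as network latency, are instead random and unrelated to the costs. The experiments of Lancewicki et al. (2022), for example, use i.i.d. geometric delays. Existing guarantees for this case still scale as $\sqrt D$.

We determine the regret for every i.i.d. delay distribution, including those with infinite mean or lost feedback (Table 1). There are three main conclusions.

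1. The $\sqrt D$ barrier disappears once a little feedback arrives early. With delays uniform on $\{0,\dots,K\}$, a $\sqrt D$ bound is vacuous, but the minimax regret scales as $K^{2/3}$.
2. For geometric delays, the delay term must grow with the number of states under bandit feedback, but not under full information. It does not grow with the number of actions in either case.
3. Under bandit feedback, learning the dynamics from delayed trajectories does not change the rate. It adds a term proportional to the time until the *first* feedback arrives.

| Setting | Any distribution | Fixed delay $d$ | Geometric, mean $d$ |
|---|---|---|---|
| Full information, known transitions | $\phi_1+\psi_1$ | $\sqrt K+\sqrt D$ | $\sqrt K+D^{1/3}$ |
| Full information, unknown transitions† | $\phi_1+\psi_{SA}$ | $\sqrt{SAK}+\sqrt D$ | $\sqrt{SAK}+D^{1/3}$ |
| Bandit, known transitions | $\phi_S+\psi_{SA}$ | $\sqrt{SAK}+\sqrt D$ | $\sqrt{SAK}+(SD)^{1/3}$ |
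| Bandit, unknown transitions† | $\phi_S+\psi_{SA}$ | $\sqrt{SAK}+\sqrt D$ | $\sqrt{SAK}+(SD)^{1/3}$ |

*Table 1: Minimax expected regret, ignoring logarithms and a factor of at most $H^4$, where $H$ is the horizon. The quantities $\phi,\psi$ are defined in (1). The last two columns take $D=Kd$ and $K\ge\max\{d,SA\}$. †Trajectories are delayed too, and the upper bound has the additive term of Theorem 2.*

### 1.1 Related work

**Delays in RL.** The bandit bounds of Lancewicki et al. (2022) were improved by Jin et al. (2022), Lancewicki et al. (2023) and van der Hoeven et al. (2023). Most recently, Kulkarni et al. (2026) obtained $\mathrm{poly}(H)(\sqrt{SAK}+\sqrt D)$ with unknown transitions and undelayed trajectories. These results allow adversarial delays, which ours do not. Howson et al. (2023) and Yang et al. (2023) study i.i.d. delays with stochastic costs.

**Delays in multi-armed bandits.** For adversarial costs, the $\sqrt D$ rate and its refinements appear in Weinberger and Ordentlich (2002), Joulani et al. (2013), Cesa-Bianchi et al. (2016) and Zimmert and Seldin (2020). For stochastic costs, Lancewicki et al. (2021) prove bounds in terms of delay quantiles. Weighting feedback by its probability of being observed is standard in label-efficient prediction (Cesa-Bianchi et al., 2005), and was used with delays by Ryabchenko et al. (2025).

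**Adversarial MDPs.** Without delay, the $\sqrt{SAK}$ rate for bandit feedback and unknown transitions is due to Kulkarni et al. (2026), Li and Tsuchiya (2026) and Zhang (2026). We share with the first two the idea of evaluating a policy in hindsight from its own trajectories. We also use the occupancy bounds of Jin et al. (2020) and a $1+1/H$ dilation as in Luo et al. (2021).

**Online learning tools.** Identity (2) is familiar from unconstrained online learning (McMahan and Orabona, 2014). Enforcing constraints through artificial losses follows Cutkosky and Orabona (2018). Our subsidies resemble the negative regret terms of Agarwal et al. (2017).

## 2 Setting

The MDP has $S$ states, $A$ actions, horizon $H$, transition function $p=\{p_h\}$ and initial state $s_{\rm init}$. An oblivious adversary fixes costs $c^k_h(s,a)\in[0,1]$ for a known number $K$ of episodes. In episode $k$ the learner picks a Markov policy $\pi^k$, which generates a trajectory.

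The feedback consists of the index $k$, the trajectory, and either all of $c^k$ (*full information*) or the costs along the trajectory (*bandit*). It arrives at the end of episode $k+d^k$. The delays $d^k\in\{0,1,\dots,\infty\}$ are i.i.d., and are drawn independently of the costs and of all other sources of randomness. Write
$$F(u)=\Pr[d^k<u].$$

Let $V^{k,\pi}$ and $Q^{k,\pi}$ be the value and $Q$-functions of $\pi$ under $c^k$. Let $\pi^*$ be the best fixed policy in hindsight. The regret is
$$\mathcal R_K=\sum_{k=1}^K\big(V_1^{k,\pi^k}(s_{\rm init})-V_1^{k,\pi^*}(s_{\rm init})\big).$$

With the convention $1/0=\infty$, define
$$\phi_N=\max_{u\in[K]}\min\Big\{\sqrt{Ku},\frac{N}{F(u-1)}\Big\},\qquad \psi_N=\max_{u\in[K]}\min\Big\{u,\sqrt{\frac{Nu}{F(u)}}\Big\}.\tag{1}$$
Our rate is $\rho=\phi_{N_1}+\psi_{N_2}$, where

- $(N_1,N_2)=(S,SA)$ under bandit feedback;
- $(N_1,N_2)=(1,SA)$ under full information with unknown transitions;
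- $(N_1,N_2)=(1,1)$ under full information with known transitions.

Taking $u=1$ shows $\rho\ge\sqrt K$. We also set $\tau=\min\{u:uF(u)\ge1\}$, which is the order of the time until the first feedback arrives.

**Notations.** We call $z=(h,s)$ a *state* and $y=(z,a)$ a *pair*, both in *layer* $h$. When $y$ and $z$ appear together, $z$ is the state of $y$. The probability that policy $\mu$ visits $z$ or $y$ under transitions $p'$ is $q^{\mu,p'}(z)$ or $q^{\mu,p'}(y)$, and $q^*=q^{\pi^*,p}$. The cost incurred in episode $j$ from step $h$ onward is $G^j_h$. Let $\iota=\ln(8HSAK)$ and $x\vee x'=\max\{x,x'\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 3 Warm-up: following the trend

This section gives intuition and is not used in the proofs. Take two actions, and let $x^k\in[-1,1]$ be the amount by which the first is cheaper in episode $k$. Put $m^k=\sum_{j<k}x^j$. Shifting probability $\lambda m^k$ to the first action saves
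$$\lambda\sum_{k\le n}m^kx^k=\frac\lambda2\Big((m^{n+1})^2-\sum_{k\le n}(x^k)^2\Big).\tag{2}$$

The left side is linear in $m^k$, so any unbiased estimate of $m^k$ gives the same expected saving. We can keep only feedback with delay below $t$ and weight it by $1/F(t)$. Omitting the last $t$ episodes costs about $\lambda t$ per episode. The variance of the estimate costs nothing as long as the shifted probability stays in $[0,1]$, which requires $\lambda\lesssim F(t)$.

Now combine this shift with a lazy policy that moves by $\epsilon$ only when $|m|$ reaches a threshold $\sigma$, and then resets $m$. Each move costs $O(\epsilon\sigma)$ in regret. If $\lambda$ is a large multiple of $\epsilon/\sigma$, the saving (2) pays for the move. The remaining regret is about $\sigma+Kt/\sigma$, subject to $\sigma\gtrsim1/F(t)$. Optimizing gives $\phi_1$. The need to detect when $|m|$ reaches $\sigma$ gives $\psi_1$.

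MDPs raise three further difficulties. The saving at a state scales with the learner's visit probability, whereas regret is weighted by that of $\pi^*$. Rarely visited states cannot support the required shifts. Finally, unknown visit probabilities destroy unbiasedness, and the usual confidence bonus for this bias loses a factor $\sqrt S$.

## 4 Trend PO

Our policy optimization algorithm, *Trend PO*, proceeds in *runs*. A run uses an integer guess $r\ge\sqrt K$ for $\rho$, and the parameters
$$\epsilon=\frac1{2000H},\quad t=\Big\lceil\frac{r^2}K\Big\rceil,\quad L=C_1\iota r,\quad \sigma=\lceil C_2H^2L\rceil,\quad \Gamma=\Big\lceil\frac{6\sigma\iota}{\epsilon}\Big\rceil,\quad \gamma=\frac1{SK},\quad\gamma'=\frac{\gamma}{HS}.$$
Throughout, $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order.

The algorithm uses a confidence set $\mathcal P$, a model $\hat p\in\mathcal P$ and an uncertainty level $\zeta$. With known transitions, $\mathcal P=\{p\}$, $\hat p=p$ and $\zeta=0$. Section 4.1 defines them for unknown transitions.

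> **Algorithm 1: Trend PO** (stop after $K$ episodes)
>
> Set $r=\lceil\sqrt K\rceil$ and repeat:
> 1. Start a run. Set all scales to 1, and all levels and scores to 0. Play $\sigma$ idle episodes.
> 2. While the delay test (5) passes:
>    - Update $\mathcal P$ and $\hat p$, and perform a check.
>    - While a repair is available, perform one and then a check. Balancing has priority over subsidies.
>    - If $\zeta>(SA)^{-2}$, play one idle episode. Otherwise play a *block* of $r$ episodes, with $\mu,\mathcal P,\hat p$ frozen.
> 3. Double $r$.

**Episode types.** Every episode receives an independent uniform type: *base*, *probe*, *model* or *tilt*. The lazy policy $\mu$ uses feedback from base episodes only. All episodes play $\mu$, except tilt episodes inside a block. Idle episodes change no score.

**The lazy policy.** Each state has a *scale* $\beta(z)$. Each pair has an integer *level* $\ell(y)$ and a *score* $m(y)$. Define
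$$w(y)=\frac{e^{\epsilon\ell(y)}}{SA\beta(z)},\qquad w(z)=\sum_aw(z,a),\qquad \mu(a\mid z)=\frac{w(y)}{w(z)},$$
$$\xi(y)=\min\big\{2K,\ \beta(z)(1\vee e^{-\epsilon\ell(y)})\big\},\qquad \sigma(y)=\sigma\xi(y),\qquad\lambda(y)=\frac{16\epsilon w(y)}{\sigma(y)}.$$
Also let
$$\underline q(z)=\min_{p'\in\mathcal P}q^{\mu,p'}(z),\qquad\overline q(z)=\gamma+\max_{p'\in\mathcal P}q^{\mu,p'}(z),\qquad \hat q=q^{\mu,\hat p}.$$
A state is *reliable* if $\underline q(z)\ge\overline q(z)/2$. A superscript $k$ denotes the value in force at the start of episode $k$.

**Scores.** The advantage of a pair is $\Delta^k(y)=V^{k,\mu^k}(z)-Q^{k,\mu^k}(y)$. An episode $k$ inside a block adds to $m(y)$ the amount
$$x^k(y)=\begin{cases}4\,\mathbb I\{k\text{ is a probe}\}\,\Delta^k(y)&\text{if }z\text{ is reliable},\\ H&\text{otherwise.}\end{cases}$$
Increments of the first kind are *hidden* and must be estimated. The learner knows all other increments. An *epoch* of $y$ is the period between two resets of its score. Both $w(y)$ and $\xi(y)$ are constant during an epoch.

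**Estimating scores.** At the start of episode $k$, consider the blocks of the current epoch of $y$ in which $z$ is reliable. Such a block has *age* $g$, equal to $k$ minus the index of its last episode. It is *old* if $g\ge L\xi(y)$. The episodes already played in the other such blocks are *recent*. They lie within the last $2L\xi(y)$ episodes.

Fix an old block and a type $T\in\{\text{base},\text{probe}\}$. Among the block's type-$T$ episodes with $d^j<g$, let $J_z$ and $J_y$ be those that visited $z$ and $y$. Their feedback has arrived. Estimate the block's hidden increment by
$$4\cdot\#\{\text{type-}T\text{ episodes in the block}\}\cdot\Big(\operatorname*{avg}_{j\in J_z}G^j_h-\operatorname*{avg}_{j\in J_y}G^j_h\Big).\tag{3}$$
Empty averages are zero. Under full information with known transitions, replace the bracket by the average of $\Delta^j(y)$ over all the block's type-$T$ episodes with $d^j<g$.

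Let $m^T(y)$ be the sum of the epoch's known increments and of (3) over its old blocks.

**Checks.** For every $y$, raise $\ell(y)$ by one if $m^{\rm base}(y)\ge\sigma(y)$. Lower it by one if $m^{\rm base}(y)\le-(1+5\epsilon)\sigma(y)$. In either case reset the score to zero.

**Repairs.** There are two kinds.

*Balancing* keeps the weight of a state comparable to, or below, the flow into it. For $v\in[0,1]^S$, put $v^+(y)=\max_{p'\in\mathcal P}\langle p'(\cdot\mid y),v\rangle$. Let $I_1(v)=v(s_{\rm init})$. For $h\ge2$, let $I_h(v)=\sum_y w(y)v^+(y)$, summed over layer $h-1$. Balancing is available at layer $h$ if some $v$ satisfies
$$\sum_s\big(w(h,s)-\gamma'\big)v(s)>(1+1/H)\,I_h(v).\tag{4}$$
Set $v(s)=0$ wherever $w(h,s)\le\gamma'$, and rescale so that $\max_s v(s)=1$. This preserves (4). Then subtract $v(s)$ from every $m(h,s,a)$, and add $v^+(y)$ to $m(y)$ for every $y$ in layer $h-1$.

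A *subsidy* is available at $z$ if $\overline q(z)<1/(S\beta(z))$. It adds 1 to $m(z,a)$ for all $a$. After $\Gamma\beta(z)$ subsidies at the current scale, double $\beta(z)$ and reset all levels and scores at $z$ to zero.

**Tilting.** For a recent probe $j$, under bandit feedback set
$$\hat\Delta^j(y)=(H-G^j_h)\Big(\frac{\mathbb I\{j\text{ visits }y\}}{\hat q^j(y)}-\frac{\mathbb I\{j\text{ visits }z\}}{\hat q^j(z)}\Big).$$
Under full information, let $\hat\Delta^j(y)$ be the advantage of $y$ under $\mu^j$, $c^j$ and $\hat p^j$.

Let $\hat F^T_k(u)$ be the fraction of all type-$T$ episodes $j\le k-u$ that have $d^j<u$. Sum $\hat\Delta^j(y)$ over the recent probes $j\le k-t$ with $d^j<t$, and multiply by $4/\hat F^{\rm probe}_k(t)$. Call the result $Y(y)$, with $Y(y)=0$ if the sum is empty. Define
$$\hat m(y)=m^{\rm probe}(y)+Y(y),\qquad \delta(y)=\frac{4H\lambda(y)\hat m(y)}{\hat q(z)}$$
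at reliable states, and $\delta(y)=0$ elsewhere. A tilt episode draws one layer uniformly. It follows $\mu$ in all other layers, and in that layer plays
$$\pi(a\mid z)=\mu(a\mid z)+\delta(z,a)-\mu(a\mid z)\sum_{a'}\delta(z,a').$$
If this is not a policy, it plays $\mu$.

**Theorem 1.** *With known transitions, for every delay distribution and under either feedback model, Trend PO satisfies*
$$\mathbb E[\mathcal R_K]\lesssim H^4\iota^3\rho.$$

*Proof sketch.* Give each epoch the potential $wm+\lambda m^2/2$. Advantages average to zero under $\mu$, so hidden increments change the total potential only through its quadratic part. As in (2), tilting recovers this change in expectation.

The asymmetric thresholds ensure that moving up a level and back down contributes no net regret, so only the net change of level matters. Balancing cannot hurt in this accounting. Subsidies give the learner enough credit against $\pi^*$ to pay for larger thresholds at rarely visited states. Appendix A has the full proof. ∎

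### 4.1 Handling delayed trajectories

For a pair in a layer $h<H$, let $n(y)$ count its visits in base episodes whose feedback has arrived. Let $\bar p$ be the corresponding empirical transition function, with unvisited rows set to uniform. The set $\mathcal P$ contains all $p'$ such that
$$\big|\sqrt{p'(s'\mid y)}-\sqrt{\bar p(s'\mid y)}\big|\le\sqrt{\frac{C_0\iota}{n(y)\vee1}}\qquad\text{for all }y,s'.$$
Summing over the same pairs, set
$$\zeta=16C_0HS\iota\,\min_{p'\in\mathcal P}\sum_y\frac{q^{\mu,p'}(y)}{n(y)\vee1}.$$
Let $\hat p$ be the empirical transition function of the observed *model* episodes. If it lies outside $\mathcal P$, use $\bar p$ instead.

**Theorem 2.** *With unknown transitions, delayed costs and delayed trajectories, for every delay distribution and under either feedback model, Trend PO satisfies*
$$\mathbb E[\mathcal R_K]\lesssim H^4\iota^3\big(\rho+S^4A^3\tau\big).$$

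*Proof sketch.* Estimator (3) needs no visit probabilities, because the policy is fixed within a block. The model enters only through the tilt. Since $\mu$ never uses model episodes, the first-order error of $\hat p$ has mean zero, except on rarely visited pairs. The remaining error is of order $\zeta$ rather than $\sqrt\zeta$, and it sums to the additive term. ∎

### 4.2 Unknown delay distribution

The algorithm tunes $r$ by doubling. Let $f(u)=N_1/r$ for $u<r$, and $f(u)=N_2u/r^2$ for $u\ge r$. The delay test before episode $k$ is
$$\hat F^{\rm base}_k(u)\ge f(u)\qquad\text{for all }t\le u\le k-\sigma/2.\tag{5}$$
Lemma 3 shows that passing the test certifies all that the analysis needs from $F$. It also shows that the test stops failing once $r\ge2\rho$.

## 5 Additional results and discussion

**Lower bound.** The following is proved in Appendix B.

**Theorem 3.** *Let $H\ge3$ and $S,A\ge2$. In each setting of Table 1, for every $F$, every $K$ and every learner, even one that knows $F$, some instance has $\mathbb E[\mathcal R_K]\gtrsim\rho$.*

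Thus Theorem 1 is tight up to $H^4\iota^3$ for all parameter values. Theorem 2 is tight in the same sense whenever $S^4A^3\tau\lesssim\rho$.

**Examples.** Let $D=Kd$, $d\ge1$ and $K\ge\max\{d,SA\}$. For geometric delays with mean $d$, or uniform delays on $\{0,\dots,2d\}$, we have $F(u)\asymp\min\{1,u/d\}$. Then $\psi_{N_2}\asymp\sqrt{N_2K}$, and balancing $\sqrt{Ku}$ against $N_1d/u$ gives
$$\rho\asymp\sqrt{N_2K}+(N_1D)^{1/3}.$$
Here $\tau\asymp\sqrt d\le D^{1/4}$, so the additive term of Theorem 2 is of lower order in $D$. For a fixed delay $d$, (1) gives the familiar $\sqrt{N_2K}+\sqrt D$.

**Dependence between costs and delays.** Independence is necessary. Suppose delays are geometric with integer mean $d\le K$, but the adversary sees them in advance. It splits time into stretches of length $d$ and picks a random better action for each stretch. It uses this preference only in episodes with $d^k\ge d$, and sets all other costs to zero.

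The learner learns nothing about a stretch's preference until the stretch ends. Each episode is used with probability at least $1/e$, so the best fixed action gains $\Omega(d\sqrt{K/d})=\Omega(\sqrt D)$ in expectation. For geometric delays, the gap between $D^{1/3}$ and $\sqrt D$ is therefore the price of dependence between costs and delays.

**Open problems.** We have not determined the optimal power of $H$, and our bounds hold in expectation only. We also do not know whether the additive term in Theorem 2 can be removed.

## A Full proofs of Theorems 1 and 2

"With high probability" means with failure probability at most $e^{-c\iota}$. The constant $c$ can be made as large as needed through $C_0,C_1,C_2$, so we freely take union bounds over polynomially many events.

The *history* before episode $k$ contains the types, trajectories and delays of all earlier episodes, whether or not they have arrived. Write $q^k=q^{\mu^k,p}$. A run that gets past its initial idle episodes has $r\le\sigma<K$. Hence $t\le r$ and $t\le2r^2/K$.

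Let $\mathcal B$ be generated by all types, and by the trajectories and delays of base episodes. The runs, blocks, epochs, scores, $\mu$, $\mathcal P$ and $\zeta$ are $\mathcal B$-measurable. Given $\mathcal B$, the probe and model episodes are therefore mutually independent, and their delays are independent of their trajectories.

### A.1 Deterministic properties

**Lemma 1.** *The repair loop terminates, and $\beta(z)<2K$ always. Whenever balancing is unavailable, $w(z)\le3\overline q(z)$ for all $z$, and $\sum_sw(h,s)\le6$ for all $h$.*

*Proof.* A subsidy requires $\gamma\le\overline q(z)<1/(S\beta(z))$, and so $\beta(z)<K$. Thus $\beta(z)<2K$, and there are finitely many subsidies.

Balancing at layer $h$ lowers by 1 all scores at some state of weight above $\gamma'$. It raises scores only in layer $h-1$. Thresholds are at most $2K\sigma$, so repeated decreases drive a weight to zero. Downward induction on $h$ shows that the loop terminates.

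Suppose (4) fails for all $v$ and $h$. The set $\mathcal P$ is a product of compact convex sets, so the minimax theorem gives $p'\in\mathcal P$ with
$$w(h,s)\le(1+1/H)\sum_{y\text{ in layer }h-1}w(y)p'(s\mid y)+\gamma'.$$
For $h=1$, the sum is read as $\mathbb I\{s=s_{\rm init}\}$.

Let $\nu$ be the flow of $\mu$ under $p'$ when extra mass $\gamma'$ is injected at every state. By induction, $w(h,s)\le(1+1/H)^h\nu(h,s)$. The total extra mass is $\gamma$. Hence $\nu(z)\le\overline q(z)$ and $\sum_s\nu(h,s)\le2$. ∎

Consider a block in which $z$ is reliable. Then $\hat q(z)\in[\overline q(z)/2,\overline q(z)]$, and the same holds for $q(z)$ if $p\in\mathcal P$. No repair is available and $\xi(y)\ge\beta(z)$, so
$$\hat q(y)\ge\frac{w(y)}6,\qquad \hat q(z)\ge\frac1{2S\xi(y)},\qquad\text{and, if }p\in\mathcal P,\quad q(y)\ge\frac{w(y)}6.\tag{6}$$

With unknown transitions, call a pair in a layer $h<H$ *rare* if $n(y)\le C_0\iota$.

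**Lemma 2.** *For $p',p''\in\mathcal P$ and any function $\varphi$ from trajectories to $[0,1]$,*
$$\Big|\sqrt{\mathbb E^{\mu,p'}\varphi}-\sqrt{\mathbb E^{\mu,p''}\varphi}\Big|\le\sqrt\zeta.$$
*Consequently, unreliable states have $\overline q(z)\lesssim\zeta+\gamma$. Under any $p'\in\mathcal P$, policy $\mu$ visits a rare pair with probability at most $4\zeta$.*

*Proof.* The case $\mathcal P=\{p\}$ is immediate. Otherwise let $p^\circ$ attain the minimum in $\zeta$, and let $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

Pass from $p'$ to $p^\circ$ one layer at a time, starting with the first. The two trajectory laws that differ only in layer $h$ have squared distance
$$\sum_{y\text{ in layer }h}q^{\mu,p^\circ}(y)\,\mathrm{Hel}^2\big(p'(\cdot\mid y),p^\circ(\cdot\mid y)\big)\le\sum_{y\text{ in layer }h}q^{\mu,p^\circ}(y)\frac{4C_0S\iota}{n(y)\vee1}.$$
By the triangle and Cauchy–Schwarz inequalities, the laws under $p'$ and $p^\circ$ are at distance at most $\sqrt\zeta/2$. The same holds for $p''$. The first claim follows because $|\sqrt{\mathbb E_P\varphi}-\sqrt{\mathbb E_Q\varphi}|\le\mathrm{Hel}(P,Q)$.

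At an unreliable state, this gives $\sqrt{\overline q-\gamma}\le\sqrt{\overline q/2}+\sqrt\zeta$, which proves the second claim. Under $p^\circ$, a rare pair is visited with probability at most $\zeta$, by the definition of $\zeta$. The first claim then gives the third. ∎

### A.2 Failure events

Let $M^k(y)=\sum_{j<k}q^j(y)$.

**Lemma 3.** *With high probability, the following hold.*

*(i) When (5) passes, $F(u)\ge f(u)/2$ for $u=t$ and for every age $u$ of an old block used before the next test. During that period, $\hat F^{\rm probe}_k(t)\ge F(t)/3$.*

*(ii) The values of $r$ over all runs sum to at most $8\rho$.*

*(iii) With unknown transitions, at every update $\mathcal P$ contains both $p$ and the empirical transition function of the model episodes. Every pair that is not rare has been visited by an observed model episode. Moreover, at an update before episode $k$,*
$$n(y)\vee1\gtrsim\frac{\tau+M^k(y)}{\tau\iota}.$$

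*Proof.* We have $\sigma\ge C_1C_2\iota r$. So, for $k-u\ge\sigma/2$, Chernoff bounds give
$$\tfrac23F(u)-\tfrac1{10r}\le\hat F_k^T(u)\le\tfrac32F(u)+\tfrac1{10r}.$$
A run starts with $\sigma$ idle episodes, and $t\le r\le\sigma/2$. Hence the test covers $t$ and all the ages in (i). Since $f\ge1/r$, part (i) follows.

The display also shows that the test passes if $F\ge2f$ on $[t,K]$. Suppose $2\rho\le r\le K$. Since $\sqrt{Kt}\ge r>\phi_{N_1}$, definition (1) gives $F(t-1)\ge2N_1/r$. For $r\le u\le K$ we have $u>\psi_{N_2}$, so (1) gives $F(u)\ge4N_2u/r^2$. Such a run never fails the test. A run with $r>K$ is never tested. Thus the last guess is at most $4\rho$, proving (ii).

For (iii), fix $k$, $y$ and a type. In each episode, reveal the type and delay before the trajectory. Whether a visit to $y$ is observed before episode $k$ is then determined before its next state is drawn. The successive observed next states are therefore i.i.d. from $p(\cdot\mid y)$. Bernstein's inequality and a union bound over their number $n$ bound the error of each square-rooted empirical probability by $O(\sqrt{\iota/n})$.

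The base and model counts are sums of indicators with the same conditional means. By the martingale Chernoff bound, the model count is at least $n(y)/4-O(\iota)$. This is at least $n(y)/8$ unless $y$ is rare. The constraints of $\mathcal P$ are vacuous at rare pairs. This proves the first two assertions of (iii).

Finally, count only base episodes $j\le k-\tau$ with $d^j<\tau$. The same bound gives
$$n(y)\ge\tfrac18F(\tau)\big(M^k(y)-\tau\big)-O(\iota),$$
and $F(\tau)\ge1/\tau$. ∎

**Lemma 4.** *With high probability, at every check and at the start of every episode in a block,*
$$|m^T(y)-m(y)|\le\epsilon\sigma(y)\qquad\text{for all }y\text{ and }T\in\{\mathrm{base},\mathrm{probe}\}.$$

*Proof.* Fix $y$, $T$, the current episode $k$ and the first episode of the epoch. Condition on the history before that first episode, which fixes $r$ and $\xi=\xi(y)$.

Whether a later block belongs to this epoch, has $z$ reliable, and is old at time $k$ is determined when the block starts. So are the conditions $p\in\mathcal P$ and $F(g)\ge f(g)/2$. We sum only over blocks satisfying all these conditions. By Lemma 3, with high probability no old block is omitted.

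An old block requires $L\xi\le K$. Then $\xi<2K$, so $w(y)\ge1/(SA\xi)$. Given the history before the block, $|J_y|$ is binomial. By (6), its mean is
$$\frac r4\,q(y)F(g)\ge\frac{g}{48r\xi}\ge\frac{C_1\iota}{48}.$$
Hence $|J_z|\ge|J_y|\ge g/(100r\xi)$ with high probability.

Condition further on the types in the block and on $|J_y|$. The policy is constant in the block, so $J_y$ is a uniform subset of its type-$T$ episodes. Given this subset, the returns are independent, lie in $[0,H]$, and have means $Q^{j,\mu}(y)$.

Hoeffding's moment-generating-function bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). So the average return is unbiased for the mean of $Q^{j,\mu}(y)$ over the type-$T$ episodes, and its error is sub-Gaussian with variance proxy $O(H^2/|J_y|)$. The same argument applies to $J_z$. It also applies under full information with known transitions, where the expected sample size is $rF(g)/4\ge g/(8r)$.

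Multiply each error by the prefactor in (3) and by the indicator that its sample size is at least $g/(100r\xi)$. For each of the two averages, this gives a martingale difference sequence over blocks, with variance proxies $O(H^2r^3\xi/g)$. Ages differ by at least $r$, so these proxies sum to $O(H^2r^2\xi\iota)$. The total error is thus $O(Hr\iota\sqrt\xi)$ with high probability.

For $T=\mathrm{base}$, we have estimated a sum of $4\Delta^j(y)$ over base episodes, whereas the score uses probes. Azuma's inequality bounds the difference by $O(H\sqrt{K\iota})$. The omitted recent episodes contribute at most $8HL\xi$. Altogether the error is $O(HL\xi)$, while $\epsilon\sigma(y)\ge C_2HL\xi/2000$. ∎

Between consecutive checks, a score changes by at most $4Hr\le\epsilon\sigma$. Lemma 4 therefore gives
$$\frac{m(y)}{\sigma(y)}\in\begin{cases}[-1-7\epsilon,\ 1+2\epsilon]&\text{at all times},\\ [1-\epsilon,\ 1+2\epsilon]&\text{when the level rises},\\ [-1-7\epsilon,\ -1-4\epsilon]&\text{when the level falls}.\end{cases}\tag{7}$$

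**Lemma 5.** *With high probability, the tilt defines a valid policy in every episode of every block.*

*Proof.* Fix $k$ and a reliable state $z$. Write $\hat\Delta^j=\hat\Delta^j_+-\hat\Delta^j_-$. Under bandit feedback these are the two terms in its definition. Under full information they are its positive and negative parts. Split $Y=Y_+-Y_-$ accordingly. By Lemma 3(i), we may replace $4/\hat F^{\rm probe}_k(t)$ by the larger factor $12/F(t)$, which is at most $24r/N_1$.

Condition on $\mathcal B$ and the model episodes. The probes now contribute independent nonnegative terms, each of mean $O(H)$. A sum of independent terms in $[0,b]$ is, with high probability, at most twice its mean plus $O(b\iota)$.

By (6), $\hat\Delta^j_-(y)\le2HN_1\xi(y)$. So each term of $Y_-(y)$ is $O(Hr\xi(y))$, and there are at most $2L\xi(y)$ terms. Hence $Y_-(y)\lesssim HL\xi(y)$, which is at most $\sigma(y)$ for large $C_2$.

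Next consider
$$Z=\sum_a\frac{w(y)Y_+(y)}{\hat q^k(z)\xi(y)}.$$
Its mean is $O(HL)$, because $w(z)\le6\hat q^k(z)$. Under bandit feedback, a probe contributes to only one action. By (6), $w(y)\hat\Delta^j_+(y)\le6H$ and $1/(\hat q^k(z)\xi(y))\le2S$, so its contribution is $O(Hr)$. Under full information the same bound follows from $\hat\Delta^j_+\le H$. Thus $Z\lesssim HL$, and so $Z\le\sigma$.

Lemma 4 and (7) give $|m^{\rm probe}(y)|\le2\sigma(y)$. Since $\delta(y)=64H\epsilon\,w(y)\hat m(y)/(\hat q(z)\sigma(y))$, we obtain
$$\delta(y)\ge-18\cdot64H\epsilon\,\mu(a\mid z),\qquad\sum_a\delta(z,a)\le13\cdot64H\epsilon.$$
The tilted probabilities sum to one. They are nonnegative because $31\cdot64H\epsilon<1$. ∎

The *good event* is the intersection of the high-probability events in Lemmas 3–5 and their proofs.

On every outcome, the quantities $w$, $m$, $m^T$, $wY$, and $1/\hat q(z)$ at reliable states are polynomially bounded during blocks. Indeed, $|m^{\rm base}|\le2\sigma(y)$ after a check, hidden increments and their estimates (3) each total at most $4HK$, and $w|Y|\le24HK^2$. Changing these quantities outside the good event therefore alters the final expectation by $O(1)$, even when the change is made inside a conditional expectation. We omit such errors below.

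### A.3 Regret decomposition

Give each epoch of each pair the potential
$$w(y)m(y)+\tfrac12\lambda(y)m(y)^2.$$
Let $\Psi$ be the sum over all epochs so far, using the final score for a finished epoch. Resets do not change $\Psi$. By (7), the derivative of an epoch's potential in its score lies in
$$\big[(1-32\epsilon)w(y),\ (1+32\epsilon)w(y)\big].\tag{8}$$

For an episode $k$ in a block, let $U^k$ be the resulting increase in $\Psi$. Let $\bar m^k(y)$ be $m^k(y)$ without the hidden increments of episodes $j>k-t$. Write $\sum'_y$ for a sum over pairs at reliable states, and put
$$W^k=\sum\nolimits'_y\lambda^k(y)\bar m^k(y)x^k(y).$$

The performance difference lemma (Kakade and Langford, 2002) states that
$$V_1^{k,\mu^k}(s_{\rm init})-V_1^{k,\pi}(s_{\rm init})=\langle q^{\pi,p},\Delta^k\rangle\qquad\text{for every }\pi.\tag{9}$$
Given the history, the mean of $x^k(y)$ is at least $\Delta^k(y)$. Each idle episode costs at most $H$. Summing over episodes $k$ in blocks, the rest of the expected regret is at most
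$$\underbrace{\mathbb E\sum_k\big(\langle q^*,x^k\rangle-U^k\big)}_{(A)}+\underbrace{\mathbb E\sum_k\big(U^k-W^k\big)}_{(B)}+\underbrace{\mathbb E\sum_k\big(W^k-V_1^{k,\mu^k}(s_{\rm init})+V_1^{k,\pi^k}(s_{\rm init})\big)}_{(C)}.$$

### A.4 Bounding Term (A)

**Lemma 6.** *On the good event, fix a pair $y$ and a maximal period within a run during which $\beta(z)=\beta$. Summing over the epochs in this period, at their final scores,*
$$\sum\Big(q^*(y)m-wm-\tfrac12\lambda m^2\Big)\le\frac\Gamma2\Big(\beta q^*(y)+\frac1{SA}\Big).$$

*Proof.* Write $q^*=q^*(y)$. Let $w_i$ and $\sigma_i$ be the weight and threshold at level $i$. Then $w_{i+1}=e^\epsilon w_i$ and $e^{-\epsilon}\sigma_i\le\sigma_{i+1}\le\sigma_i$. Put $b_i=((1+2\epsilon)q^*-w_i)\sigma_i$.

By (7), an epoch that moves from $i$ to $i+1$ contributes at most
$$(1+2\epsilon)q^*\sigma_i-w_i\sigma_i\big(1-\epsilon+8\epsilon(1-\epsilon)^2\big)\le b_i.$$
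An epoch that moves from $i+1$ to $i$ contributes at most
$$-(1+4\epsilon)q^*\sigma_{i+1}+w_{i+1}\sigma_{i+1}(1+7\epsilon-8\epsilon)\le-b_i.$$
Opposite moves cancel, leaving only the direct path from 0 to the final level $\ell$. The last epoch contributes at most $2\sigma_\ell(q^*+w_\ell)$.

Suppose $\ell\ge0$. All thresholds on this path equal $\beta\sigma$, and $\frac12\sum_{0\le i<\ell}w_i\ge2(w_\ell-w_0)$. The total is at most
$$\beta\sigma\Big(\sum_{0\le i<\ell}(2q^*-w_i/2)+2q^*+2w_0\Big).$$
A summand is positive only if $w_i<4$, which holds for at most $1+\iota/\epsilon$ levels. So the total is at most $2\beta\sigma q^*(2+\iota/\epsilon)+2\sigma/(SA)$.

Suppose $\ell<0$. Now $\sum_{\ell\le i<0}\sigma_i\ge2(\sigma_\ell-\sigma_0)$, so the total is at most
$$2\beta\sigma q^*+\sum_{i<0}w_i\sigma_i+2w_\ell\sigma_\ell.$$
For $i<0$ we have $w_i\sigma_i\le\frac\sigma{SA}\min\{1,2Ke^{\epsilon i}\}$. The last two terms therefore total at most $\frac\sigma{SA}(\iota/\epsilon+2)$. Both cases give the claim. ∎

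Define the *excess* of a score update $x$ as $\langle q^*,x\rangle$ minus the resulting increase in $\Psi$. Term (A) is the expected total excess of the episodes.

Fix a run, and let $\beta_{\rm end}(z)$ be the final scale at $z$. The scales used there sum to at most $2\beta_{\rm end}(z)$, and there are $O(\iota)$ of them. By Lemma 6, the excess of all updates, including repairs, is at most
$$\Gamma\sum_z\beta_{\rm end}(z)q^*(z)+O(H\Gamma\iota).\tag{10}$$

Consider a balancing step at a layer $h\ge2$. Since $p\in\mathcal P$, we have $\langle q^*,x\rangle\ge0$. By (8) and (4), the increase in $\Psi$ is at most
$$(1+32\epsilon)I_h(v)-(1-32\epsilon)\sum_sw(h,s)v(s)\le0.$$
For $h=1$, we have $\langle q^*,x\rangle=-I_1(v)$, and $\Psi$ falls by at least $I_1(v)$. So balancing always has nonnegative excess.

A subsidy at scale $\beta$ occurs only when balancing is unavailable. Lemma 1 then gives $w(z)\le3/(S\beta)$, so its excess is at least $q^*(z)-6/(S\beta)$. There are at most $\Gamma\beta$ subsidies at this scale, and at least $\Gamma(\beta_{\rm end}(z)-1)$ in total. Thus subsidies have total excess at least
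$$\Gamma\sum_z(\beta_{\rm end}(z)-1)q^*(z)-O(H\Gamma\iota).$$

Subtract this from (10) and use $\sum_zq^*(z)=H$. The episodes of the run have excess $O(H\Gamma\iota)=O(H^4\iota^3r)$. By Lemma 3(ii),
$$(A)\lesssim H^4\iota^3\rho.$$

### A.5 Bounding Term (B)

At a reliable state, $\sum_aw(y)x^k(y)=0$. So the reliable states contribute to $U^k-W^k$ exactly
$$\sum\nolimits'_y\lambda(y)\Big(\big(m^k(y)-\bar m^k(y)\big)x^k(y)+\tfrac12x^k(y)^2\Big).$$
We have $|x^k|\le4H$ and $|m^k-\bar m^k|\le4H(t-1)$. Lemma 1 gives $\sum_y\lambda(y)\le1/\sigma$. The display is therefore at most $16H^2t/\sigma$, which sums to $O(r)$ over a run.

By (8) and Lemmas 1 and 2, an unreliable state contributes at most $2Hw(z)\lesssim H(\zeta^k+\gamma)$. Hence
$$(B)\lesssim\rho+H^2+H^2S\,\mathbb E\sum_k\zeta^k.$$

### A.6 Bounding Term (C)

Fix a pair $y$ whose state is reliable in episode $k$. Set
$$\theta^k=\frac{q^k(z)}{\hat q^k(z)},\qquad\eta^k=\frac{\zeta^k}{w^k(y)}.$$
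Define the model error as $e^k=(\theta^k-1)\Delta^k(y)$ under bandit feedback, and as $e^k=\hat\Delta^k(y)-\Delta^k(y)$ under full information. With known transitions, $\theta^k=1$ and $e^k=0$.

**Lemma 7.** *Up to errors from outside the good event,*
$$|\theta^k-1|+\frac{|e^k|}H\lesssim\sqrt{\eta^k},\qquad\big|\mathbb E[\theta^k-1\mid\mathcal B]\big|+\frac{\big|\mathbb E[e^k\mid\mathcal B]\big|}H\lesssim\eta^k.$$

*Proof.* Drop the superscript $k$. Both $q(z)$ and $\hat q(z)$ lie in $[\overline q(z)/2,\overline q(z)]$. Lemma 2 gives $|\hat q(z)-q(z)|\lesssim\sqrt{q(z)\zeta}$. With (6), this yields $|\theta-1|\lesssim\sqrt\eta$.

Let $\hat Q$ and $\hat V$ be the values of $\mu$ under $\hat p$. Apply Lemma 2 to $\mathbb I\{\text{visit }y\}$ and to $\mathbb I\{\text{visit }y\}G_h/H$. This gives
$$q(y)\,|\hat Q(y)-Q(y)|\lesssim H\big(\sqrt{q(y)\zeta}+\zeta\big).$$
Together with $|\hat Q-Q|\le H$, it yields $|\hat Q(y)-Q(y)|\lesssim H\sqrt\eta$. The same argument applies to $\hat V(z)$. This proves the first inequality.

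For the second, let $\tilde p$ be the empirical transition function of the observed model episodes, with unvisited rows replaced by the true rows. Condition on $\mathcal B$ and on the model episodes' delays. Their policies are now fixed, so we can reveal all their trajectories one layer at a time.

Given everything up to the actions in layer $h$, the kernels $\tilde p_1,\dots,\tilde p_{h-1}$ are determined, and $\tilde p_h$ has mean $p_h$. Hence the probability of any trajectory under $\tilde p$, from any starting point, is unbiased for its true probability.

On the good event, $\hat p$ and $\tilde p$ differ only at rare pairs. Couple their trajectories until a rare pair is visited. By the unbiasedness just shown and Lemma 2, the expected probability of such a visit is at most $4\zeta$. Starting from $y$, it is at most $4\zeta/q(y)$, and similarly from $z$. Therefore
$$\big|\mathbb E[\hat q(z)-q(z)\mid\mathcal B]\big|\le4\zeta,\qquad\big|\mathbb E[\hat Q(y)-Q(y)\mid\mathcal B]\big|+\big|\mathbb E[\hat V(z)-V(z)\mid\mathcal B]\big|\lesssim H\eta.$$
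To finish, evaluate at $z$ the identity
$$\theta-1=\frac{q-\hat q}q+\frac{(q-\hat q)^2}{q\hat q}.\qquad∎$$

A tilt in layer $h$ leaves the probability of reaching that layer's states unchanged. By (9), it saves $\sum_yq^k(z)\delta(y)\Delta^k(y)$, summed over that layer. Each layer is tilted with probability $1/(4H)$. So, by Lemma 5, the expected saving given the history is
$$\sum\nolimits'_y\lambda(y)\,\theta^k\hat m^k(y)\,\Delta^k(y).$$
The conditional mean of $W^k$ is the same expression with $\bar m^k(y)$ in place of $\theta^k\hat m^k(y)$. It remains to compare these two quantities.

Condition on $\mathcal B$ and the model episodes. As in Lemma 4, the probe estimates (3) are unbiased for the hidden increments of old blocks. For a probe $j\le k-t$, symmetry gives
$$\mathbb E\Big[\frac{\mathbb I\{d^j<t\}}{\hat F^{\rm probe}_k(t)}\ \Big|\ \mathcal B,\ \hat F^{\rm probe}_k(t)>0\Big]=1.$$
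This ratio is independent of the trajectories, and $\hat\Delta^j(y)$ has conditional mean $\Delta^j(y)+e^j$. The conditional mean of $\hat m^k(y)$ is thus $\bar m^k(y)+4\sum_je^j$, summed over recent probes $j\le k-t$.

Now average over the model episodes. We have $|\bar m^k(y)|\le3\sigma(y)$, and Lemma 7 gives $|(\theta^k-1)e^j|\lesssim H(\eta^k+\eta^j)$. Hence
$$\big|\mathbb E[\theta^k\hat m^k(y)\mid\mathcal B]-\bar m^k(y)\big|\lesssim\sigma(y)\eta^k+H\sum_{j\text{ recent}}(\eta^j+\eta^k).$$
Multiply by $\lambda(y)|\Delta^k(y)|\le w(y)/\sigma(y)$. Recent episodes belong to the current epoch, so they have the same weight $w(y)$. The contribution of $(k,y)$ to (C) is therefore at most a constant times
$$\zeta^k+\frac H{\sigma(y)}\sum_{j\text{ recent}}(\zeta^j+\zeta^k).$$
A recent episode satisfies $k-j\le2L\xi(y)\le\sigma(y)/H$. So each $k$ is paired with at most $\sigma(y)/H$ values of $j$, and conversely. Summing over $k$ and $y$,
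$$(C)\lesssim1+HSA\,\mathbb E\sum_k\zeta^k.$$

### A.7 Completing the proofs

The initial idle episodes of all runs cost $O(H^3\iota\rho)$. With known transitions, $\zeta=0$ and there are no other idle episodes. This proves Theorem 1.

With unknown transitions, let $k'$ be the first episode of the block containing $k$. For an idle episode in step 2, let $k'=k$. Since $p\in\mathcal P$, Lemma 3(iii) gives
$$\zeta^k\lesssim HS\iota^2\tau\sum_y\frac{q^k(y)}{\tau+M^{k'}(y)}.$$
Call a block *exceptional* if some $\tau+M(y)$ more than doubles during it. For each $y$,
$$\sum_k\frac{q^k(y)}{\tau+M^k(y)}\le2\ln(1+K).$$
So the sum of $\zeta^k$ over non-exceptional blocks and the idle episodes of step 2 is $O(H^2S^2A\tau\iota^3)$. Each such idle episode has $\zeta^k>(SA)^{-2}$. Together they cost $O(H^3S^4A^3\tau\iota^3)$.

There are $O(HSA\iota)$ exceptional blocks. Each has $O(\rho)$ episodes, all with $\zeta^k\le(SA)^{-2}$. The terms involving $\zeta$ in (B) and (C) thus total at most a constant times
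$$H^2SA\Big(H^2S^2A\tau\iota^3+\frac{H\iota\rho}{SA}\Big)=H^4S^3A^2\tau\iota^3+H^3\iota\rho.$$
Adding all contributions proves Theorem 2. ∎

## B Proof of Theorem 3

In both constructions, the first transition moves to a uniformly random *context* in layer 2, whatever the action. Unspecified costs are zero. We bound the regret averaged over a random instance, so some fixed instance has at least this regret.

**The term $\phi_{N_1}$.** Use $N_1$ contexts and $J$ stretches of $u$ episodes, where $uJ\le K$. Draw an independent uniform sign $\omega$ for each stretch and context. Action 1 costs $(1+\omega)/2$, and every other action costs $(1-\omega)/2$.

A sum of $J$ uniform signs has expected absolute value at least $\sqrt{J/2}$, by Khintchine's inequality. So the best policy has expected cost at most $uJ/2-(u/2)\sqrt{J/2}$.

In a given episode and context, the learner's expected cost is $1/2$ unless feedback revealing the current sign has arrived. That event is independent of the signs and has probability at most $uF(u-1)/N_1$. This bound also holds under full information, where $N_1=1$. Writing $x=u\sqrt J$,
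$$\mathbb E[\mathcal R_K]\ge\frac x2\Big(\frac1{\sqrt2}-\frac{xF(u-1)}{N_1}\Big).$$

Let $u_0$ attain $\phi=\phi_{N_1}$. If $\phi<2$, take $u=J=1$. Otherwise take
$$u=\min\{u_0,\lfloor\phi/2\rfloor\},\qquad J=\big\lfloor(\phi/2u)^2\big\rfloor.$$
Since $\phi\le\sqrt{Ku_0}\le K$, we have $uJ\le K$. Moreover, $\phi/(2\sqrt2)\le x\le\phi/2$ and $F(u-1)/N_1\le1/\phi$. In both cases the regret is at least $\phi/30$.

**The term $\psi_{N_2}$.** We adapt the argument of Auer et al. (2002). Suppose first that $N_2=SA$. Let $u$ attain $\psi_{SA}$, and set
$$\alpha=\tfrac16\min\Big\{1,\sqrt{\frac{SA}{uF(u)}}\Big\}.$$
Use $S$ contexts, each with an independent, uniformly chosen good action. A good action produces a Bernoulli bit of mean $1/2-\alpha$. Any other action produces a fair bit.

Under bandit feedback, the bit is the cost. Under full information with unknown transitions, the bit is the state in layer 3, and the cost there equals the bit. All costs are zero after episode $u$.

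During the first $u$ episodes, it only helps the learner to receive immediately all feedback with $d^j<u$. No other feedback arrives in time to be used.

Fix a context $s$ and the good actions of the other contexts. Let $P_a$ be the law of the observations when $a$ is good in $s$. Let $P_0$ be the law when no action is good in $s$. Let $n_a$ be the expected number of plays of $(s,a)$ in the first $u$ episodes under $P_0$. Then
$$\mathrm{KL}(P_0\|P_a)\le4\alpha^2F(u)n_a,\qquad\sum_an_a=\frac uS.$$
By Pinsker's and Jensen's inequalities, every $k\le u$ satisfies
$$\frac1A\sum_a\mathbb E_{P_a}\big[\pi_2^k(a\mid s)\big]\le\frac1A+\sqrt{\frac{2\alpha^2uF(u)}{SA}}\le\frac34.$$
The expected regret is therefore at least $u\alpha/4=\psi_{SA}/24$.

For $N_2=1$, let $u$ attain $\psi_1$ and use one context. Give action 1 Bernoulli costs of mean $1/2\pm\alpha$ with a uniform sign, where $\alpha=\frac16\min\{1,(uF(u))^{-1/2}\}$. Give all other actions cost $1/2$, and set all costs to zero after episode $u$.

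By the same calculation, the law of the observations under either sign is within total variation $1/4$ of the law under fair bits. The learner therefore errs with probability at least $1/4$ in each of the first $u$ episodes. Its expected regret is at least $\psi_1/24$.

The larger of the two lower bounds is at least $\rho/60$. ∎
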